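\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Nonnegative Matrix Factorization and the Decay of the
I-Divergence with the Inner Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how fast the optimal value of the approximate
Nonnegative Matrix Factorization (NMF) problem decreases with the
inner size $k$. For nonnegative matrices of rank $r$ and arbitrary
size, approximation of convex bodies by polytopes gives an error
that decays like a power of $k$, with exponent of order $1/r$. We
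show that the correct order is $1/\sqrt r$. For $r\ge5$, every
probability matrix of rank $r$ is entrywise dominated by a product
$WH$ of nonnegative matrices of inner size $k$, of total mass at most
$1+C_rk^{-2/(\sqrt r+2)}$. Consequently, for any data, NMF comes
within $C_rk^{-2/(\sqrt r+2)}$ in I-divergence of the best model of
rank $r$. Conversely, some matrices of rank $r$ remain at I-divergence
at least $k^{-(3/\sqrt2+o(1))/\sqrt r}$ from all factorizations of
inner size $k$. For large $r$ the two exponents differ by about six
percent. The order $1/\sqrt r$ also holds for the least squares
criterion, where it separates NMF from Archetypal Analysis.
\end{abstract}

\section{Introduction}

In approximate Nonnegative Matrix Factorization (NMF) a matrix
$V\in\R_+^{m\times n}$ is replaced by a product $WH$, with
$W\in\R_+^{m\times k}$ and $H\in\R_+^{k\times n}$, see \cite{ls}.
Finesso and Spreij \cite{fs} studied the I-divergence version of the
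problem and interpreted it as the search for a variable with $k$
values that makes two given random variables almost conditionally
independent. They observed that the optimal value decreases with $k$.
They also pointed out that the relation between NMF and Principal
Components Analysis (PCA) was not well understood.

We consider a quantitative question that joins these two remarks.
Suppose that a model with $r$ components of arbitrary sign fits the
data. How fast does NMF catch up with it as $k$ grows? No finite $k$
will do in general, since the positive rank is unbounded already among
matrices of rank three \cite{frt}. One should therefore look for a rate
that depends on $r$, but not on the size of the matrix.

The usual approach is geometric \cite{gg,gpt}. The normalized columns
of a matrix of rank $r$ span a convex body of dimension $r-1$, and a
polytope with $k$ vertices inside this body gives a factorization. The
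classical results of \cite{dudley,bi} then lead to an $\ell_1$ error of
order $k^{-2/(r-2)}$. Projections of polytopes can be more economical.
They save a square root for certain random polytopes \cite{ksz} and
much more for the ball \cite{bn}. For general matrices we know of no
published bound with an exponent of larger order than $1/r$.

We prove that the worst case exponent is at least $2/(\sqrt r+2)$ and
at most $(3/\sqrt2+o(1))/\sqrt r$. The first bound holds in a strong
form, which makes it applicable to data of any rank. We do not close
the gap between the constants $2$ and $3/\sqrt2\approx2.12$. The results
concern optimal factorizations for fixed $r$ and growing $k$, and no
claim is made on the cost of computing them.

The square root of the rank is familiar from communication complexity.
Lovett \cite{lovett} showed that a Boolean matrix of rank $r$ has a
constant submatrix of relative size $\exp(-O(\sqrt r\log r))$; see
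\cite{hmst} for later developments. Barak, Kothari and Steurer
\cite{bks} found submatrices of comparable size and almost of rank one
in real matrices. These results produce one submatrix at a fixed
accuracy, whereas we have to reconstruct the whole matrix with an
accuracy tending to zero. Our lower bound uses the matrix with entries
$\ip xy^2$, the slack matrix of the positive semidefinite cone. Fawzi
\cite{fawzi} obtained lower bounds for polyhedral approximations of this
cone in growing dimension. Here the dimension is fixed and the error is
small only on average. Other links between information measures and
positive rank can be found in \cite{bjlp}.

The plan is the following. Section~\ref{sec:problem} contains the
definitions and the main statements. In section~\ref{sec:relax} we relax
the problem to a linear program over rectangles. Its dual is bounded in
section~\ref{sec:extremal}, through the optimality conditions of an
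extremal problem. In section~\ref{sec:sample} we return to
factorizations of given inner size. The lower bound is proved in
section~\ref{sec:lower}. Section~\ref{sec:other} deals with the least
squares criterion and with Archetypal Analysis \cite{cb}.

\section{Preliminaries and problem statement}\label{sec:problem}

For nonnegative matrices of equal size the I-divergence is
\[
D(M||N)=\sum_{ij}\Big(M_{ij}\log\frac{M_{ij}}{N_{ij}}-M_{ij}+N_{ij}\Big),
\]
with the usual conventions at zero. A {\em probability matrix} is a
nonnegative matrix whose entries sum to one. For such a matrix put
\[
D_k(P)=\min\{D(P||WH):\ W\in\R_+^{m\times k},\ H\in\R_+^{k\times n}\}.
\]
The minimum exists by \cite[Proposition 2.1]{fs}. We compare it with
\[
D^{(r)}(P)=\inf\{D(P||R):\ R\mbox{ a probability matrix of rank at most }r\}.
\]
This is maximum likelihood under a rank constraint \cite{hrs}, the
counterpart of PCA for the I-divergence. The entries of $R$ have to be
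nonnegative for the divergence to make sense, but its factors are free.

Our first result does not involve the data at all.

\begin{thm}\label{thm:upper}
For every $r\ge5$ there is a constant $C_r$ with the following property.
If $R$ is a probability matrix of any size and of rank at most $r$, and
$k\ge1$, then there are nonnegative $W$, $H$ of inner size $k$ such that
\[
(WH)_{ij}\ge R_{ij}\mbox{ for all }i,j,\qquad
\sum_{ij}(WH)_{ij}\le1+C_r\,k^{-2/(\sqrt r+2)}.
\]
\end{thm}
The proof is completed in section~\ref{sec:sample}.

\begin{cor}\label{cor:oracle}
For every probability matrix $P$, and all $r\ge5$ and $k\ge1$,
\[
D_k(P)\le D^{(r)}(P)+C_r\,k^{-2/(\sqrt r+2)}.
\]
\end{cor}
{\bf Proof.} If $WH\ge R$ entrywise, then
$D(P||WH)\le D(P||R)+\sum_{ij}(WH-R)_{ij}$. \hfill$\square$

\medskip\noindent
The exponent cannot be improved by much, even when $D^{(r)}(P)=0$.

\begin{thm}\label{thm:lower}
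Let $c>3/\sqrt2$. For all $r\ge r_0(c)$ and all $k\ge k_0(r,c)$ there
is a probability matrix $P$ of rank at most $r$ with
$D_k(P)\ge k^{-c/\sqrt r}$.
\end{thm}
The proof is given in section~\ref{sec:lower}.

\begin{remark}
{\em Let $(Y_-,Y_+)$ have law $P$. By the lifting of
\cite[Section 3]{fs}, $D_k(P)$ is the minimum of the conditional mutual
information $I(Y_-;Y_+|X)$ over all $X$ with $k$ values. Take for
$Y_-$ and $Y_+$ finite stretches of the past and the future of a process
whose Hankel matrix has rank $r$. Corollary~\ref{cor:oracle} then gives
a state with $k$ values that splits past and future up to
$C_rk^{-2/(\sqrt r+2)}$, whatever the lengths of the stretches.}
\end{remark}

We write $|a|$ for the Euclidean norm, and $\alpha\beta$ for the matrix
with entries $\alpha_i\beta_j$. The following standard normalization
will be used twice.

\begin{lem}\label{lem:auerbach}
Let $\mu,\nu$ be positive probability vectors and let $g$ be a
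nonnegative matrix of rank at most $d$, with
$\sum_{ij}\mu_i\nu_jg_{ij}=1$. Then $g_{ij}=\ip{a_i}{b_j}$ for vectors
in $\R^d$ such that $\sum_i\mu_i|a_i|\le d$ and $\sum_j\nu_j|b_j|\le d$.
\end{lem}
{\bf Proof.} By Auerbach's lemma the column space of $g$, with the norm
of $L^1(\mu)$, has a basis of unit vectors whose coordinate functionals
have norm one. Let $a_i$ consist of the $i$-th entries of the basis
vectors, and $b_j$ of the coordinates of column $j$. Each of these
coordinates is at most $\sum_i\mu_ig_{ij}$ in absolute value.
\hfill$\square$

\section{Relaxed version of the problem}\label{sec:relax}

Instead of counting the terms of a factorization, we charge each of
them a price, which per unit of mass is higher for terms of small
support. Until the end of section~\ref{sec:sample}, $C$ denotes
constants that depend on $r$ only.

\subsection{Setup}

Fix $r\ge5$ and put
\[
q=1+\frac2{\sqrt r},\qquad \gamma=1-\frac1q=\frac2{\sqrt r+2}<\frac12 .
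\]
Let $\mu,\nu$ be positive probability vectors on the rows and the
columns, and write $\E M=\sum_{ij}\mu_i\nu_jM_{ij}$. A {\em rectangle}
is a set of entries $Z=A\times B$. Its indicator is $1_Z$ and its
measure is $|Z|=\E1_Z$. Inside $\E$, products of matrices are entrywise.

\begin{prop}\label{prop:relax}
There are $s\in(\gamma,\frac12]$ and $C$, depending only on $r$, such
that the following holds. Let $f$ be a matrix of rank at most $r$ with
entries in $[0,1]$. Let $0\le\theta\le1$ and $\kappa=\theta^{(1-s)/s}$.
Then there is a matrix $F=\sum_Zv_Z1_Z$, with $v_Z\ge0$, such that
\[
F\ge f,\qquad \E(F-f)\le C\theta,\qquad
\sum_Zv_Z\big(|Z|^{1-s}+\kappa\big)\le C .
\]
In particular $F=f$ if $\theta=0$.
\end{prop}

The proof occupies section~\ref{sec:extremal}. To prepare it, consider
the linear program that minimizes
$\sum_Zv_Z(|Z|^{1-s}+\kappa)+\theta^{-1}\E(F-f)$ subject to $F\ge f$.
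For $\theta=0$ the last term is replaced by the constraint $F=f$. By
duality it is enough to show that $\E[\Psi f]\le C$ for every real
matrix $\Psi$ satisfying
\begin{equation}\label{eq:dual}
\Psi\ge-1/\theta,\qquad \E[\Psi1_Z]\le|Z|^{1-s}+\kappa
\quad\mbox{for all rectangles }Z .
\end{equation}
The first condition is void for $\theta=0$.

\subsection{Two auxiliary results}

The first lemma decomposes a bump function of a bounded inner product.
It is a Whitney decomposition. For $l=0,1,\dots$ define
\[
\chi_l(u)=(u/6)^l\big((u-2)(3-u)\big)^{2r+3}\quad\mbox{for }2\le u\le3,
\]
and $\chi_l(u)=0$ otherwise. Note that $0\le\chi_l\le2^{-l}$ and
$u\chi_l(u)=6\chi_{l+1}(u)$.

\begin{lem}\label{lem:whitney}
Let $L\ge1$ and let $a_i,b_j\in\R^{r+1}$ have norms less than $L$. For
every $l$ the matrix $\chi_l(\ip{a_i}{b_j})$ equals $\sum_Zv_Z1_Z$, where
$v_Z\ge0$ and $\sum_Zv_Z$ is bounded in terms of $r$ and $L$ only.
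\end{lem}
{\bf Proof.} Let $\|M\|_+$ be the least total weight in a representation
of $M$ as a nonnegative combination of indicators of rectangles. It is
subadditive, and submultiplicative for entrywise products. Using level
sets one has $\|\alpha\beta\|_+\le1$ if $\alpha,\beta$ take values in
$[0,1]$. If they take values in $[-1,1]$, then
\[
1+\alpha\beta=\tfrac12(1+\alpha)(1+\beta)+\tfrac12(1-\alpha)(1-\beta)
\]
shows that $\|1+\alpha\beta\|_+\le4$.

Put $d=r+1$ and $u=\ip ab$. Consider a half-open dyadic subcube of
$[-L,L)^{2d}$ of side $\ell$. The pairs $(i,j)$ with $(a_i,b_j)$ in this
cube form a rectangle. Let $u_0$ be the value of $u$ at the lower corner
and $\omega=2dL\ell$. On the cube, $u-u_0$ is a sum of $2d$ terms
$L\ell\,\alpha\beta$ with $\alpha,\beta$ valued in $[-1,1]$. Hence on the
cube $|u-u_0|\le\omega$, and
\[
\|w\pm(u-u_0)\|_+\le w+3\omega\quad\mbox{for every constant }w\ge\omega .
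\]
Call the cube good if $\min(u_0-2,3-u_0)\ge\omega$. On a good cube we have
$2\le u\le3$, as well as $\|u\|_+\le6$, $\|u-2\|_+\le4(u_0-2)$ and
$\|3-u\|_+\le4(3-u_0)$.

Start from the whole cube, which is not good, and keep subdividing the
cubes that are not good. Every point with $2<u<3$ ends up in exactly one
good cube. Since the parent of that cube is not good, we have
$\min(u_0-2,3-u_0)\le4\omega$. Therefore
$\|\chi_l(u)\|_+\le(64\omega)^{2d+1}$ on it. There are at most
$(2L/\ell)^{2d}$ cubes of side $\ell$, and the sum over the dyadic values
of $\ell$ converges. \hfill$\square$

\medskip
The second lemma expands an $L^q$ inequality to second order around the
constants. The same device is used to compare hypercontractivity with
maximal correlation \cite{ag}. We write $\pi[M]=\sum_{ij}\pi_{ij}M_{ij}$.

\begin{lem}\label{lem:second}
For all $L,\eps>0$ there is $\delta_0=\delta_0(r,L,\eps)>0$ with the
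following property. Let $\rho$ be a probability matrix with marginals
$\rho^1,\rho^2$. Let $\pi$ be a real matrix with $\pi[1]=1$ and
\begin{equation}\label{eq:hyp}
\pi[\alpha\beta]\le\rho[\alpha^q\beta^q]^{1/q}+\delta_0
\quad\mbox{for all $\alpha,\beta$ with values in }[0,2].
\end{equation}
Let $h_{ij}=\ip{a_i}{b_j}$, with vectors in $\R^{r+1}$ of norm at most
$L$, and let $\sigma_1\ge\dots\ge\sigma_{r+1}$ be the singular values of
the matrix $\big((\rho^1_i\rho^2_j)^{1/2}h_{ij}\big)$. Then
\[
\pi[h]\ge q\,\rho[h]-(q-1)\sum_p\sigma_p-\eps .
\]
\end{lem}
{\bf Proof.} We first balance the factorization. For $\zeta\ge0$ let
\[
X=\zeta I+\sum_i\rho^1_ia_ia_i^\top,\qquad
Y=\zeta I+\sum_j\rho^2_jb_jb_j^\top,\qquad
\varphi=\tr(X^{1/2}YX^{1/2})^{1/2}.
\]
For $\zeta=0$ we have $\varphi=\sum_p\sigma_p$. By uniform continuity
there is $\zeta=\zeta(r,L,\eps)>0$ for which
$\varphi\le\sum_p\sigma_p+\eps/2$. The positive definite matrix
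$G=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}$ satisfies
$\tr GX=\tr G^{-1}Y=\varphi$. Replace $a_i$ by $G^{1/2}a_i$ and $b_j$ by
$G^{-1/2}b_j$. Then $h$ is unchanged, the vectors are still bounded in
terms of $r,L,\eps$, and
\[
\sum_i\rho_i^1|a_i|^2\le\varphi,\qquad\sum_j\rho^2_j|b_j|^2\le\varphi .
\]
Let $u_i$ and $v_j$ be the $p$-th coordinates of $a_i$ and $b_j$. Apply
(\ref{eq:hyp}) to $\alpha=1\pm tu$, $\beta=1\mp tv$ with
$t=\delta_0^{1/3}$, and average over the two signs. Taylor's formula gives
\[
1-t^2\pi[uv]\le1-t^2\rho[uv]+\frac{q-1}2\,t^2\,{\rm Var}_\rho(u-v)+O(t^3),
\]
with a constant depending on $r,L,\eps$. Bounding the variance by the
second moment, we get
\[
\pi[uv]\ge q\,\rho[uv]-\frac{q-1}2\big(\rho[u^2]+\rho[v^2]\big)-O(t).
\]
Sum over $p$, use $q-1\le1$, and take $\delta_0$ small. \hfill$\square$

\section{The extremal problem}\label{sec:extremal}

We bound $\E[\Psi f]$ separately on each level $f\asymp\eta$. The idea is
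to choose weights on the rows and the columns that make the contribution
of this level as large as possible, relative to a weighted $L^q$ norm.
Lemma~\ref{lem:second} will show that a fixed part of the contribution
then comes from a rectangle on which $f/\eta$ is an inner product of
bounded vectors. There lemma~\ref{lem:whitney} applies.

\medskip\noindent
{\bf Proof of proposition~\ref{prop:relax}.} Let $\delta>0$ be a small
number depending on $r$, to be fixed below, and define $s$ by
$1-s=(1-\delta)/q$. Then $\gamma<s\le\frac12$ if $\delta$ is small. Let
$\Psi$ satisfy (\ref{eq:dual}). Fix $0<\eta\le1$ and put $g=1+f/\eta$, a
matrix of rank at most $r+1$. For nonnegative, nonzero vectors
$\alpha,\beta$ define
\begin{align*}
U_l(\alpha,\beta)&=\E[\Psi\,\alpha\beta\,\chi_l(g)], &
N(\alpha,\beta)&=(\E[\alpha^q\beta^qg])^{1/q},\\
S(\alpha,\beta)&=\|\alpha\|_\infty\|\beta\|_\infty, &
\Gamma(\alpha,\beta)&=N(\alpha,\beta)^{1-\delta}S(\alpha,\beta)^\delta,
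\end{align*}
and let
\[
K=\sup_{l,\alpha,\beta}\frac{U_l(\alpha,\beta)-\kappa S(\alpha,\beta)}
{\Gamma(\alpha,\beta)} .
\]
We claim that $K\le C$. The proposition follows from this claim. Indeed,
$\alpha=\beta=1$ gives $\E[\Psi\chi_0(1+f/\eta)]\le C\eta^{s-1}$. Since
\[
\int_0^1\chi_0(1+f/\eta)\,d\eta=f\int_1^2\chi_0(1+u)\,u^{-2}\,du ,
\]
integration over $\eta$ yields $\E[\Psi f]\le C$.

To prove the claim we may assume $K>0$. The supremum is then attained, by
homogeneity, compactness and $\chi_l\le2^{-l}$. Let $(l,\alpha,\beta)$ be
a maximizer, scaled so that $\E\alpha^q=\E\beta^q=1$, and write
$U,N,S,\Gamma$ for the corresponding values. Then
\[
U=K\Gamma+\kappa S,\qquad N\ge1,\qquad\Gamma\ge S^\delta .
\]
For $x,y\in(0,1)$ let
$Z_{xy}=\{\alpha>x\|\alpha\|_\infty\}\times\{\beta>y\|\beta\|_\infty\}$.
We have $\alpha\beta=S\iint1_{Z_{xy}}\,dx\,dy$, and by Markov's inequality
\begin{equation}\label{eq:markov}
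|Z_{xy}|^{1-s}\le(Sxy)^{\delta-1},\qquad
(\E[g1_{Z_{xy}}])^{1-s}\le N^{1-\delta}(Sxy)^{\delta-1}.
\end{equation}
The same decomposition, applied to smaller weights and combined with
(\ref{eq:dual}), gives
\begin{equation}\label{eq:cake}
\E[\Psi\tilde\alpha\tilde\beta]\le\delta^{-2}S^\delta+\kappa S
\quad\mbox{if }0\le\tilde\alpha\le\alpha,\ 0\le\tilde\beta\le\beta .
\end{equation}

\medskip\noindent
{\em First case: $\kappa S>\delta K\Gamma$.} Here $\theta>0$ and
$S^{\delta-1}<\kappa/(\delta K)$. Let $Z=Z_{xy}$. If $xy\ge1/(\delta K)$,
then (\ref{eq:markov}) gives $|Z|^{1-s}\le\kappa$, that is
$|Z|^s\le\theta$. Both conditions in (\ref{eq:dual}) together then give
\[
\E[\Psi\chi_l(g)1_Z]\le\E[\Psi1_Z]+|Z|/\theta\le2|Z|^{1-s}+\kappa .
\]
For the other $(x,y)$ the definition of $K$ gives
$\E[\Psi\chi_l(g)1_Z]\le K(\E[g1_Z])^{1-s}+\kappa$. We integrate, use
(\ref{eq:markov}) and divide by $\Gamma$ to obtain
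\[
K\le2\delta^{-2}+K\iint_{xy<1/(\delta K)}(xy)^{\delta-1}\,dx\,dy .
\]
The integral tends to zero as $K\to\infty$, so $K$ is bounded in terms of
$\delta$.

\medskip\noindent
{\em Second case: $\kappa S\le\delta K\Gamma$.} We work on the rows and
columns where $\alpha$ and $\beta$ are positive. Put
$\mu'_i=\mu_i\alpha_i^q$, $\nu'_j=\nu_j\beta_j^q$, $M=N^q\ge1$, and
\[
\rho_{ij}=\mu'_i\nu'_jg_{ij}/M,\qquad
\pi_{ij}=\mu_i\nu_j\Psi_{ij}\alpha_i\beta_j\chi_l(g_{ij})/U .
\]
Both matrices have total sum one. Let $\alpha',\beta'\ge0$ and
$S'=\|\alpha'\|_\infty\|\beta'\|_\infty$. We apply the definition of $K$
to $(\alpha\alpha',\beta\beta')$. With the index $l$ this gives
\begin{equation}\label{eq:opt1}
\pi[\alpha'\beta']\le\rho[\alpha'^q\beta'^q]^{(1-\delta)/q}S'^\delta+\delta S'
\le\rho[\alpha'^q\beta'^q]^{1/q}+2\delta S',
\end{equation}
and with the index $l+1$ it gives
\begin{equation}\label{eq:opt2}
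\pi[g\,\alpha'\beta']\le6S' .
\end{equation}

Next we construct a test matrix. By lemma~\ref{lem:auerbach},
$g_{ij}=M\ip{a_i}{b_j}$ with $\sum_i\mu'_i|a_i|$ and $\sum_j\nu'_j|b_j|$
at most $r+1$. Let $x_i=\rho^1_i/\mu'_i$ and $y_j=\rho^2_j/\nu'_j$. Choose
$\tau=\tau(r)>0$ so that
\begin{equation}\label{eq:tau}
q\sigma^2-(q-1)\sigma\ge1-\gamma/4\quad\mbox{for all }\sigma\ge1-2(r+2)\tau .
\end{equation}
The sets $A=\{i:x_i\ge\tau(1+|a_i|)\}$ and $B=\{j:y_j\ge\tau(1+|b_j|)\}$
satisfy $\rho^1(A^c)\le(r+2)\tau$ and $\rho^2(B^c)\le(r+2)\tau$. Define
\[
h_{ij}=\frac{\rho_{ij}}{\rho^1_i\rho^2_j}
=\Big\langle\frac{a_i}{x_i},\frac{b_j}{y_j}\Big\rangle
\quad\mbox{on }A\times B,
\]
and $h_{ij}=0$ elsewhere. The vectors in this formula have norm at most
$1/\tau$. We require $8\delta\le\delta_0(r,1/\tau,\gamma/4)$, so that
(\ref{eq:opt1}) implies (\ref{eq:hyp}). For this $h$ we have
$\rho[h]=\sum_p\sigma_p^2$ and
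\[
\sigma_1\ge\sum_{ij}\rho^1_i\rho^2_jh_{ij}=\rho(A\times B)\ge1-2(r+2)\tau .
\]
Lemma~\ref{lem:second}, together with (\ref{eq:tau}) for $\sigma_1$ and the
minimum of a quadratic for the other $r$ singular values, gives
\begin{equation}\label{eq:key}
\pi[h]\ge\sum_{p=1}^{r+1}\big(q\sigma_p^2-(q-1)\sigma_p\big)-\frac\gamma4
\ge1-\frac{r(q-1)^2}{4q}-\frac\gamma2=\frac\gamma2 .
\end{equation}

It remains to bound $\pi[h]$ from above. Write $h=g\,\alpha'\beta'$, with
$\alpha'=1_A/(\sqrt Mx)$ and $\beta'=1_B/(\sqrt My)$. Both are at most
$1/\tau$. Let $\omega=\gamma\tau/48$ and
$Z=\{\alpha'\ge\omega\}\times\{\beta'\ge\omega\}$. The complement of $Z$ is
a disjoint union of two rectangles. By (\ref{eq:opt2}) each of them
contributes at most $6\omega/\tau=\gamma/8$ to $\pi[h]$. Hence
\[
\frac\gamma4\,U\le U\pi[h1_Z]
=6\,\E[\Psi\,(\alpha\alpha')(\beta\beta')\,\chi_{l+1}(g)1_Z].
\]
On $Z$ we have $g_{ij}=\ip{\sqrt Ma_i}{\sqrt Mb_j}$, where
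$\sqrt M|a_i|\le\sqrt Mx_i/\tau\le1/(\omega\tau)$, and likewise for $b_j$.
By lemma~\ref{lem:whitney}, $\chi_{l+1}(g)1_Z$ is a nonnegative
combination of indicators of rectangles, of bounded total weight. Applying
(\ref{eq:cake}) to each term, we find
\[
U\le C_1(\delta^{-2}S^\delta+\kappa S)\le C_1\delta^{-2}\Gamma+C_1\delta U,
\]
where $C_1$ depends on $r$ but not on $\delta$. Our last requirement is
$C_1\delta\le\frac12$. Then $K\le U/\Gamma\le2C_1\delta^{-2}$, and the
claim is proved. \hfill$\square$

\begin{remark}
{\em The exponent is decided in (\ref{eq:key}). The largest singular value
contributes about $1$, and each of the others takes away at most
$(q-1)^2/4q$. This allows $q-1$ to be of order $1/\sqrt r$. Covering a ball
of dimension $r$ by small cells, as in lemma~\ref{lem:whitney}, affects
only the constant.}
\end{remark}

\section{From rectangles to factorizations}\label{sec:sample}

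The matrix $F$ of proposition~\ref{prop:relax} may involve a very large
number of rectangles. We reduce it by sampling, an idea used for the
approximate positive rank in \cite{kmsy}. The sample is slightly inflated
so that it still dominates $f$.

\medskip\noindent
{\bf Proof of theorem~\ref{thm:upper}.} Delete the zero rows and columns of
$R$. Lemma~\ref{lem:auerbach} with uniform weights gives
$R_{ij}=\ip{a_i}{b_j}$ with $\sum_i|a_i|\sum_j|b_j|\le r^2$. Take $\mu_i$
proportional to $|a_i|$, $\nu_j$ proportional to $|b_j|$, and
$f_{ij}=R_{ij}/(|a_i||b_j|)\in[0,1]$. It suffices to dominate $f$ by a sum
of $k$ nonnegative matrices of rank one, with mean at most
$\E f+Ck^{-\gamma}$.

Let $0<\theta\le\frac14$. Choose a maximal $\theta$-separated subset of the
unit vectors $a_i/|a_i|$. Assign every row to a nearest member of this
subset and merge the weights. Do the same for the columns. This gives a
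submatrix $\bar f$ of $f$ with at most $(3/\theta)^{2r}$ entries. Extended
to the original rows and columns, it is within $2\theta$ of $f$.

Apply proposition~\ref{prop:relax} to $\bar f$. With
$w_Z=\max(|Z|,\theta^{1/s})$ we have $\sum_Zv_Zw_Z^{1-s}\le C$. Put
\[
L=\log\frac{(3/\theta)^{2r}}\theta,\qquad \lambda=\frac L\theta,\qquad
c_Z=\frac{\theta w_Z^{-s}}\lambda,\qquad
p_Z=\frac{v_Z(1+\lambda c_Z)}{c_Z},
\]
and note that $\lambda c_Z\le1$. Let $n_Z$ be independent Poisson variables
with means $p_Z$, and let $G=\sum_Zn_Zc_Z1_Z$.

Since $1-e^{-x}\ge x/(1+x)$, we have
$p_Z(1-e^{-\lambda c_Z})\ge\lambda v_Z$. Thus the expected value of
$e^{-\lambda G_{ij}}$ is at most $e^{-\lambda F_{ij}}$, and the event
$G_{ij}<F_{ij}-\theta$ has probability at most $e^{-L}$. It follows that
$G+\theta\ge\bar f$ in all entries with probability at least $1-\theta$.

Because $s\le\frac12$, the expected number of rectangles used is at most
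\[
\sum_Zp_Z\le\frac{2L}{\theta^2}\sum_Zv_Zw_Z^s
\le\frac{2L}{\theta^2}\,\theta^{(2s-1)/s}\sum_Zv_Zw_Z^{1-s}
\le CL\,\theta^{-1/s}.
\]
The random variable $Y=\E(G+\theta-\bar f)$ has expected value
\[
\theta+\E(F-\bar f)+\theta\sum_Zv_Z|Z|w_Z^{-s}\le C\theta .
\]
Moreover $Y\ge-1$, and $Y<0$ has probability at most $\theta$. So the
positive part of $Y$ also has expected value at most $C\theta$.

By Markov's inequality there is an outcome with $G+\theta\ge\bar f$,
$Y\le C\theta$ and at most $CL\theta^{-1/s}$ rectangles. Then $G+3\theta$
dominates $f$ and has mean at most $\E f+C\theta$. Since $s>\gamma$, it is
a sum of at most $C_2\theta^{-1/\gamma}$ nonnegative matrices of rank one,
with $C_2$ depending on $r$ only. Take $\theta=(C_2/k)^\gamma$. If this
number exceeds $\frac14$, dominate $f$ by the constant $1$ instead.
\hfill$\square$

\section{The lower bound}\label{sec:lower}

Let $\Omega=[-\frac12,\frac12]^d$ and consider on $\Omega\times\Omega$ the
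kernel $f(x,y)=\ip xy^2$, which has rank $d(d+1)/2$. Under the measure
$f\,dx\,dy$, the density of $\ip xy$ has a double zero at the origin. We
will show that a product measure can imitate this zero down to the scale
$t$ only if it lives on a set of volume about $t^d$.

In this section we fix $0<\eps<1/20$ and $d\ge20/\eps^3$. The constants
$c,C>0$ depend on $\eps$ and $d$ only, $t>0$ is sufficiently small in terms
of them, and $\Lambda=t^{-\eps}$.

\begin{prop}\label{prop:lower}
Let $F$ be a sum of $k$ products $\alpha(x)\beta(y)$ of nonnegative step
functions. Suppose that for all measurable $S\subset\Omega\times\Omega$
\begin{equation}\label{eq:close}
\frac12\int_Sf-t^2(t+\vol S)\le\int_SF\le2\int_Sf+t^2(t+\vol S).
\end{equation}
Then $k\ge t^{-(1-15\eps)d}$.
\end{prop}
The proof is given in subsection~\ref{sub:select}.

\subsection{Rectangles with a double zero}

All ellipsoids are centered at the origin. A set $A$ of positive volume is
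called {\em regular in} the ellipsoid $E$ if $A\subset E$ and
\[
\vol(A\cap E')\le2\vol A\,(\vol E'/\vol E)^\eps
\quad\mbox{for all ellipsoids }E'.
\]

\begin{lem}\label{lem:dip}
Let $A$ be regular in the unit ball, let $\mu$ be the uniform law on $A$,
and let $B$ be a measurable subset of $\{|y|\le C\}$. Suppose that for some
$b\ge c$ and all $y\in B$
\begin{align}
\mu\{x:|\ip xy|\le\Lambda^2t\}&\ge b\,(\Lambda^2t)^3,\label{eq:low}\\
\mu\{x:|\ip xy|\le w\}&\le\Lambda b\,w^3\quad\mbox{for all }w\ge t.\label{eq:up}
\end{align}
Then $\vol A\vol B\le t^{(1-13\eps)d}$.
\end{lem}
{\bf Proof.} Assume the contrary. Let $\Pi_V$ be the orthogonal projection
on a subspace $V$. The part of the unit ball where $|\Pi_Vx|\le1/\Lambda$
lies in an ellipsoid of volume $C\Lambda^{-\dim V}$. Regularity therefore
gives
\begin{equation}\label{eq:spread}
\mu\{|\Pi_Vx|\le1/\Lambda\}\le Ct^{\eps^3d}\le t^4
\quad\mbox{if }\dim V\ge\eps d .
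\end{equation}
Fix a smooth probability density $\psi$ supported in $[-1,1]$ and write
$\psi(u)=\int\tilde\psi(\xi)e^{i\xi u}d\xi$. With $\hat\mu$ the
characteristic function of $\mu$, define
\[
\Phi(y)=\frac1t\int\psi\Big(\frac{\ip xy}t\Big)\,d\mu(x)
=\int\tilde\psi(t\xi)\,\hat\mu(\xi y)\,d\xi .
\]
Then $\Phi\ge0$ everywhere, and $\Phi\le C\Lambda bt^2$ on $B$ by
(\ref{eq:up}). We will find a ball containing much of $B$ on which $\Phi$
is close to a polynomial that is strongly convex in most directions.

\medskip\noindent
{\em Step 1: choice of a cube.} Let $\nu$ be the uniform law on $B$ and
$\vartheta=t^{10}\vol A$. Start from a cube of side $C$ containing $B$, and
subdivide dyadically every cube of $\nu$-measure greater than $\vartheta$.
If a final cube has side $\ell$, its parent shows that
$(2\ell)^d\ge\vartheta\vol B\ge t^{(1-12\eps)d}$. Hence
\begin{equation}\label{eq:side}
\Lambda^{12}t/2\le\ell\le C .
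\end{equation}
We can thus fix $\ell$ so that the final cubes $J$ of side $\ell$ have total
$\nu$-measure at least $c/\log(1/t)$. There are at most $2^d/\vartheta$ of
them. Let $J^*$ be the cube of side $3\ell$ concentric with $J$, and
\[
e_J=\int_{|\xi|>1/\ell}|\tilde\psi(t\xi)|\sup_{y\in J^*}|\hat\mu(\xi y)|\,d\xi .
\]
As $\mu$ is supported in the unit ball, Sobolev's inequality and
Plancherel's theorem give $\sum_I\sup_I|\hat\mu|^2\le C/\vol A$, where $I$
runs over the unit lattice cubes. For $|\xi|>1/\ell$ each $I$ meets at most
$C$ of the sets $\xi J^*$. Since $\nu(J)\le\vartheta$, the Cauchy--Schwarz
inequality gives
\[
\sum_J\nu(J)\sup_{y\in J^*}|\hat\mu(\xi y)|\le C(\vartheta/\vol A)^{1/2}=Ct^5 .
\]
Therefore $\sum_J\nu(J)e_J\le Ct^4$, and the cubes with $e_J>t^3$ have total
measure at most $Ct$. It follows that some $J$ has $e_J\le t^3$ and
$\nu(J)\ge t\vartheta$.

Divide this $J$ into cubes of diameter at most $\ell\Lambda^{-8}$. We find a
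point $y_0\in B\cap J$ such that the ball $O'$ with center $y_0$ and radius
$\ell\Lambda^{-8}$ satisfies
\begin{equation}\label{eq:much}
\vol(B\cap O')\ge c\,\Lambda^{-8d}\,t^{11}\vol A\vol B .
\end{equation}

\medskip\noindent
{\em Step 2: polynomial approximation.} Let $O\subset J^*$ be the ball with
center $y_0$ and radius $\sigma=\ell/\Lambda$. The frequencies
$|\xi|>1/\ell$ contribute at most $t^3$ to $\Phi$ on $O$. The remaining part
of $\Phi$ has derivatives of order $n$ bounded by $Ct^{-1}\ell^{-n}$. Its
Taylor polynomial $p$ of degree $\lceil4/\eps\rceil$ at $y_0$ therefore
satisfies
\begin{equation}\label{eq:poly}
|\Phi-p|\le Ct^3\quad\mbox{on }O .
\end{equation}
Let $y$ be uniform on $O$. If $|x|\ge1/\Lambda$, then $\ip xy$ has density
at most $C\Lambda/\sigma$. Also, $|\ip xy|\le t$ is possible only if
$|\ip x{y_0}|\le2\sigma$. By (\ref{eq:up}), and (\ref{eq:spread}) with
$V=\R^d$, the mean of $\Phi$ on $O$ is at most $Cb\Lambda^2\sigma^2$. Since
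$\Phi\ge0$, the same holds for $|p|$. By the equivalence of norms on
polynomials of bounded degree, the third derivatives of $p$ on $O$ are at
most $Cb\Lambda^2/\sigma$. Hence
\begin{equation}\label{eq:hess}
\|\nabla^2p(y)-\nabla^2p(y_0)\|\le Cb\Lambda^{-5}\quad\mbox{for }y\in O' .
\end{equation}

\medskip\noindent
{\em Step 3: the Hessian has few small eigenvalues.} Let $V$ be spanned by
the eigenvectors of $\nabla^2p(y_0)$ with eigenvalue at most
$b\Lambda^{-4}$. We show that $\dim V<\eps d$. Suppose not, and let $v$ be
uniform on the ball of radius $4\Lambda^3t$ in $V$. By (\ref{eq:side}),
$y_0+v\in O'$. The linear term of $p$ averages to zero. So
(\ref{eq:poly}) and (\ref{eq:hess}) show that the mean of $\Phi(y_0+v)$ is
at most
\[
C\Lambda bt^2+Cb\Lambda^{-4}(\Lambda^3t)^2\le Cb\Lambda^2t^2 .
\]
On the other hand, consider the $x$ with $|\ip x{y_0}|\le\Lambda^2t$ and
$|\Pi_Vx|\ge1/\Lambda$. By (\ref{eq:low}) and (\ref{eq:spread}) they have
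$\mu$-measure at least $b\Lambda^6t^3/2$. For each of them the density of
$\ip xv$ is at least $c/(\Lambda^3t)$ on $[-2\Lambda^2t,2\Lambda^2t]$. The
mean of $\Phi(y_0+v)$ is therefore at least $cb\Lambda^3t^2$, which is
impossible for small $t$.

\medskip\noindent
{\em Step 4: conclusion.} Let $y,y'\in B\cap O'$ with $y-y'\in V^\perp$. By
(\ref{eq:poly}) and (\ref{eq:hess}),
\[
-Ct^3\le p\Big(\frac{y+y'}2\Big)
\le\frac{p(y)+p(y')}2-\frac{b\Lambda^{-4}}{16}|y-y'|^2 .
\]
Since $p\le C\Lambda bt^2$ on $B\cap O'$, we get $|y-y'|\le\Lambda^3t$.
Fubini's theorem and step 3 now give
\[
\vol(B\cap O')\le C(\Lambda^3t)^{(1-\eps)d}\le Ct^{(1-4\eps)d}.
\]
With (\ref{eq:much}) this yields $\vol A\vol B\le Ct^{(1-12\eps)d-11}$. As
$\eps d>11$, our assumption is contradicted. \hfill$\square$

\subsection{Selection of a rectangle}\label{sub:select}

{\bf Proof of proposition~\ref{prop:lower}.} We may assume $k\le t^{-d}$.
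Write each product $\alpha\beta$ as a finite positive combination of
indicators of rectangles $\{\alpha\ge u\}\times\{\beta\ge u'\}$. Those of
volume less than $v=t^4/k$ are contained in
\[
\big\{(x,y):\ \vol\{\alpha\ge\alpha(x)\}\,\vol\{\beta\ge\beta(y)\}<v\big\}.
\]
Each of the two factors stochastically dominates a uniform variable on
$[0,1]$, so this set has volume at most $v(1+\log(1/v))$. The union of these
sets over the $k$ products has volume at most $t^3$. By (\ref{eq:close}),
deleting all rectangles of volume less than $v$ removes mass at most $Ct^3$
from $F$.

Next we split the side $A$ of each remaining rectangle $A\times B$ into
regular sets, in the manner of the two-ends reduction of \cite{wolff}. Let
$\tilde A$ be the part of $A$ not yet used. Choose an ellipsoid $E$ that
maximizes $\vol(\tilde A\cap E)/(\vol E)^\eps$ up to a factor $2$, and split
off $A'=\tilde A\cap E$. Then $A'$ is regular in $E$. Comparison with a ball
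containing $\Omega$ gives $(\vol A')^{1-\eps}\ge c\vol\tilde A$. If $E$ has
semi-axes $e_i$, then $A'$ lies in an ellipsoid with semi-axes
$\sqrt2\min(e_i,\sqrt d)$, so regularity forces $e_i\le C$. We stop when
$\vol\tilde A\le t^3\vol A$ and delete $\tilde A\times B$. Since
$\int F\le C$, this again removes mass at most $Ct^3$.

We are left with a function $F'=\sum_Zc_Z1_Z\le F$ such that
$\int(F-F')\le Ct^3$. In each $Z=A\times B$ the set $A$ is regular in an
ellipsoid with semi-axes at most $C$, and
\begin{equation}\label{eq:large}
\vol A\vol B\ge c\,(t^7/k)^{1/(1-\eps)} .
\end{equation}

On the pairs $(Z,y)$ with $y\in B$ consider the measure
$d\omega=c_Z\vol A\,dy$, whose total mass is at most $C$. With $\mu_A$ the
uniform law on $A$, put
\[
H_w(Z,y)=w^{-3}\mu_A\{x:|\ip xy|\le w\},\qquad H^*=\sup_{w\ge t}H_w .
\]
Then $\int H_w\,d\omega=w^{-3}\int_{|\ip xy|\le w}F'$. Under Lebesgue
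measure on $\Omega\times\Omega$, the variable $\ip xy$ has a bounded
continuous density, positive at zero. So (\ref{eq:close}) gives
\[
\int H_w\,d\omega\le C\quad\mbox{for }w\ge t,\qquad
\int H_{\Lambda^2t}\,d\omega\ge c .
\]
Summing over dyadic $w$ between $t$ and $2d$ we also get
$\int H^*d\omega\le C\log(1/t)$. Hence at least half of
$\int H_{\Lambda^2t}\,d\omega$ comes from pairs where
$H_{\Lambda^2t}\ge\max(c',2H^*/\Lambda)$, for a suitable constant $c'>0$.
Since $H_{\Lambda^2t}\le t^{-3}$, there is $b\ge c'$ such that those among
these pairs with $b\le H_{\Lambda^2t}<2b$ have measure at least
$ct^3/\log(1/t)$. Thus for some $Z=A\times B$ the inequalities
(\ref{eq:low}) and (\ref{eq:up}) hold on a set $B'\subset B$ with
$\vol B'\ge t^4\vol B$.

Let $T$ map the unit ball onto the ellipsoid of $A$. The substitution
$(x,y)\mapsto(T^{-1}x,T^\top y)$ preserves inner products and the product of
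the volumes, and $\|T\|\le C$. Lemma~\ref{lem:dip} and (\ref{eq:large}) give
\[
c\,t^4(t^7/k)^{1/(1-\eps)}\le t^{(1-13\eps)d}.
\]
Therefore $k\ge c\,t^{11-(1-14\eps)d}\ge t^{-(1-15\eps)d}$. \hfill$\square$

\medskip\noindent
{\bf Proof of theorem~\ref{thm:lower}.} Let $d$ be the largest integer with
$d(d+1)/2\le r$, so that $d/\sqrt{2r}\to1$. For large $k$ define $t$ by
$t^{-(1-15\eps)d}=2k$. Divide $\Omega$ into equal cubes with centers $x_i$.
Let $V_{ij}=\ip{x_i}{x_j}^2$ and let $P$ be the normalization of $V$, a
matrix of rank at most $r$. Take the cubes so small that the step function
$\bar f$ defined by $V$ is within $t^3/4$ of $f$.

Multiplied by $\sum_{ij}V_{ij}$, a factorization $WH$ of inner size $k$
defines a step function $F$ that is a sum of $k$ products. The inequality
$u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ gives
\[
\int\big(\bar f^{1/2}-F^{1/2}\big)^2\le C\,D(P||WH).
\]
If the left side were at most $t^3/4$, then (\ref{eq:close}) would hold and
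proposition~\ref{prop:lower} would give $k\ge2k$. Hence $D_k(P)$ is at least
a constant, depending on $\eps$ and $d$, times
\[
t^3=(2k)^{-3/((1-15\eps)d)}.
\]
Take first $\eps$ small, then $r$ large, and finally $k$ large.
\hfill$\square$

\begin{remark}
{\em We expect that the true constant is $2$, and that it is attained by the
kernel $|\ip xy|^2$ on complex vectors. We have not proved this. The
argument above does not carry over, because a subset of $\mathbb{C}^d$ can
be thin in real directions without being thin in complex ones.}
\end{remark}

\section{Relation with least squares problems}\label{sec:other}

NMF is often computed with the Frobenius norm $\|\cdot\|$ as the criterion.
This is also the setting in which \cite{fs} compares it with Archetypal
Analysis (AA). In AA the columns of $W$ must be convex combinations of the
columns of $V$, and those of $WH$ must be convex combinations of the columns
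of $W$. For a nonnegative $V\ne0$, let $E_k(V)$ and $E_k^{AA}(V)$ be the
minima of $\|V-WH\|^2/\|V\|^2$ in the two problems.

\begin{thm}\label{thm:frob}
Let $r\ge5$.
\begin{enumerate}
\item[(i)] Every nonnegative $V\neq 0$ of rank at most $r$ satisfies
$E_k(V)\le C_rk^{-2/(\sqrt r+2)}$.
\item[(ii)] Let $c>5/\sqrt2$. For $r\ge r_0(c)$ and $k\ge k_0(r,c)$, some
such $V$ has $E_k(V)\ge k^{-c/\sqrt r}$.
\item[(iii)] For every $k$, some such $V$ has
$E_k^{AA}(V)\ge c_rk^{-4/(r-2)}$, with $c_r>0$.
\end{enumerate}
\end{thm}
{\bf Proof.} (i) Delete the zero rows and columns. The singular value
decomposition gives $V_{ij}=\ip{a_i}{b_j}$ with
$\sum_i|a_i|^2\sum_j|b_j|^2\le r\|V\|^2$. Take $\mu_i$ and $\nu_j$
proportional to $|a_i|^2$ and $|b_j|^2$, and $f_{ij}=V_{ij}/(|a_i||b_j|)$. It
suffices to find a nonnegative combination $G$ of $k$ indicators of
rectangles with $\E(f-G)^2\le C_rk^{-s}$.

Apply proposition~\ref{prop:relax} with $\theta=0$. The terms with $|Z|<1/k$
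add up to a matrix with entries in $[0,1]$ and mean at most $C_rk^{-s}$. The
other terms have total weight $T\le C_rk^{1-s}$. Draw $k$ of these
independently, with probabilities $v_Z/T$, and give each the weight $T/k$.
The result $G$ is an unbiased estimate of their sum, with variance at most
$T/k$ in every entry. So the expected value of $\E(f-G)^2$ is at most
$2C_rk^{-s}$.

(ii) Use the matrix $V$ from the proof of theorem~\ref{thm:lower}. By the
Cauchy--Schwarz inequality, $\int(\bar f-F)^2\le t^5/4$ implies
(\ref{eq:close}). Hence $E_k(V)$ is at least a constant times $t^5$.

(iii) Index the columns by points $x$ of the unit sphere of $\R^{r-1}$, and
let column $x$ have the $2(r-1)$ entries $1\pm x_i$. The archetypes
correspond to points $w_1,\dots,w_k$ of the unit ball. The distance from $x$
to their convex hull is at least $1-\max_l\ip x{w_l}$. Each cap
$\{x:\ip x{w_l}\ge1-u\}$ has normalized measure at most $C_ru^{(r-2)/2}$.
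Choose finitely many points whose empirical measure is within $1/(4k)$ of
the uniform measure on all caps. With $u$ a small multiple of
$k^{-2/(r-2)}$, at least half of the points lie outside the $k$ caps. All
columns have squared norm $2r$, and the claim follows. \hfill$\square$

\medskip\noindent
For $r\ge14$ we have $2/(\sqrt r+2)>4/(r-2)$. From that rank on, NMF has a
strictly faster worst case rate than AA, and the ratio of the two exponents
grows at least like a multiple of $\sqrt r$.

\end{document}
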